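# Factor $2-\varepsilon$ Unique Games hardness for multicut problems whose demand graph has bounded independence number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multicut problem has a polynomial time 2-approximation whenever the independence number $\alpha(H)$ of the demand graph is bounded. For $\alpha(H)=1$, and for every fixed demand graph, the ratio 1.2787 is attainable. We ask whether one ratio below 2 is attainable for every bound on $\alpha(H)$. Assuming the Unique Games Conjecture, or only its consequence for linear equations modulo 2, we show that for every $\varepsilon>0$ there is an $\alpha$ for which the ratio $2-\varepsilon$ is NP-hard to attain, even if $H$ is a disjoint union of at most $\alpha$ cliques. Under the same assumption we obtain the same bound for the $k$-edge separator problem, for all sufficiently large constants $k$. The proof uses a new inequality for the influences of a partition of a product space.

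## 1 Introduction

An instance of the *multicut problem* consists of a graph $G=(V,E)$ with nonnegative edge weights and a demand graph $H$ with $V(H)\subseteq V$. We seek a cheapest set of edges whose deletion separates the two ends of every edge of $H$. Equivalently, we seek a cheapest partition of $V$ in which no part contains an edge of $H$, where the *cost* of a partition is the weight of the edges between different parts. We write $\alpha(H)$ for the independence number of $H$. The case $\alpha(H)=1$ is the multiway cut problem.

Bertsimas, Teo and Vohra [3] used $\alpha(H)$ to measure how far an instance is from multiway cut, and gave the approximation bound $2\alpha(H)(1-1/|V(H)|)$. A theorem of Steurer and Vishnoi [21] makes the dependence on $\alpha(H)$ logarithmic. Chekuri and Madan [9] obtain the ratio 2 in time $|V|^{O(t)}$ when $H$ has no induced matching with $t$ edges, and hence in polynomial time when $\alpha(H)$ is bounded.

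For multiway cut itself the ratio has dropped from 2 to 1.2787, a bound due to Brakensiek et al. [4]. The same ratio holds for every fixed $H$, since one can guess how an optimal solution partitions the terminals (see [9]). This suggests a question that we have not found in the literature:

*Is there a constant $\rho<2$ such that, for every fixed $\alpha$, the multicut problem with $\alpha(H)\le\alpha$ has a polynomial time $\rho$-approximation?*

The best lower bound we know for this class is inherited from multiway cut. It is 1.2325 under the Unique Games Conjecture, by the integrality gap of Chakarov and Makarychev [7] and the theorem of Manokaran et al. [17]. Stronger hardness results exist for arbitrary $H$ (Chawla et al. [8]) and for $H$ equal to the complement of $G$ (Cao and Xu [6]), but $\alpha(H)$ is unbounded in both classes.

A similar gap exists for the *$k$-edge separator problem*, which asks for a cheapest partition into parts of at most $k$ vertices. Gupta et al. [13] give a 2-approximation for fixed $k$ and prove APX-hardness.

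We show that in both problems no constant below 2 works for all values of the parameter, provided that $P\ne NP$ and the following holds.

**Hypothesis (B)** *For every $C>1$ there is a $\delta\in(0,1/C]$ for which the following is NP-hard. Given a list of equations $s(u)+s(v)=b \pmod 2$, distinguish the case where some assignment violates at most a fraction $\delta$ of them from the case where every assignment violates at least a fraction $C\delta$.*

Khot [15] showed that (B) follows from the Unique Games Conjecture. It is a form of the Boolean Unique Games Conjecture (see Eldan and Moshkovitz [10]). A recent preprint [18] announces that Min-UnCut is NP-hard to approximate within any constant factor. Hypothesis (B) additionally requires the thresholds to be constants. We have not checked whether [18] provides this, and we do not use it.

The usual long code reductions, such as the one for uniform metric labeling in [17], have intended solutions with very large parts. Here every part must contain a bounded number of terminals, so we need a different construction. The paper is organized as follows.

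1. In Section 2 we prove that a partition of a product space with sufficiently small parts and small influences has total influence at least $2-\varepsilon$. The constant 2 is best possible.

2. In Section 3 we turn a system of equations into a graph. Each vertex lies in $r$ sets of bounded size, which are stored in $r$ slots. Some heavy edges permute the slots according to the equations. A good assignment selects a slot consistently and gives a partition of cost close to 1.

3. In Section 4 we prove the converse. A partition into bounded parts that costs noticeably less than 2 must favor some slots, and randomized rounding turns this preference into a good assignment.

4. In Section 5 we deduce from (B) the $2-\varepsilon$ hardness of multicut with bounded $\alpha(H)$, and of $k$-edge separator with constant $k$. The bounds on $\alpha(H)$ and $k$ depend on $\varepsilon$.

Section 6 describes what remains open.

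## 2 An inequality for partitions of a product space

Let $X$ be a finite set and let $x$ be uniform in $X^r$. We write $x^l$ for the point obtained by replacing $x_l$ with an independent uniform element. The pairs $(x,x^l)$ and $(x^l,x)$ have the same distribution. We regard a partition of $X^r$ as a function $P$ and define its *influences* and its *collision probability* by

$$\mathrm{Inf}_l(P)=\Pr\{P(x)\ne P(x^l)\},\qquad \mathrm{Col}(P)=\Pr\{P(x)=P(y)\},$$

where $y$ is uniform and independent of $x$.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is an $\eta\in(0,1)$ with the following property. For every $r$ there is a $\theta\in(0,1)$ such that, for every finite $X$, each partition $P$ of $X^r$ with $\mathrm{Col}(P)\le\theta$ and $\max_l\mathrm{Inf}_l(P)\le\eta$ satisfies*

$$\sum_{l=1}^r\mathrm{Inf}_l(P)\ge 2-\varepsilon .$$

The bound on the influences is needed, as $P(x)=x_1$ shows. For tightness take $X=\{1,\dots,N\}$ and $P(x)=\min_l x_l$, the min-hash rule of Broder [5]. As $N\to\infty$, the collision probability tends to 0 and every influence tends to $2/(r+1)$.

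For rules that choose an element from an *unordered* set, the loss of a factor 2 is known from Kleinberg and Tardos [16] and Bavarian et al. [2]. Theorem 1 applies to general partitions and replaces symmetry by small influences. In this respect it resembles the theorems of Kahn, Kalai and Linial [14] and of Bourgain [12], neither of which we use.

### 2.1 Rules that select a coordinate

For $\varphi:X^r\to\{1,\dots,r\}$, let $D_l$ be the event that $\varphi(x)=l$ or $\varphi(x^l)\ne\varphi(x)$. Thus $D_l$ occurs when the selected coordinate is resampled or the selection changes.

**Lemma 2** *If $\Pr\{\varphi(x)=j\}\le\eta<1$ for all $j$, then*

$$\sum_l\Pr\{D_l\}\ge 2-\frac{4}{\sqrt{\ln(1/\eta)}} .$$

**Proof :** Put $\gamma=1/\sqrt{\ln(1/\eta)}$. We may assume that $\gamma<1/2$ and $\sum_l\mathrm{Inf}_l(\varphi)\le2$, since otherwise the claim is immediate. Consider the martingales

$$N^j_l(x)=\Pr\{\varphi(x)=j\mid x_1,\dots,x_l\},\qquad l=0,\dots,r.$$

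Since $x^l$ does not use $x_l$,

$$\Pr\{\varphi(x^l)=j\mid x_1,\dots,x_l\}=N^j_{l-1}(x). \tag{1}$$

Call $l$ a *jump for $j$ at $x$* if $N_l^j(x)>0$ and $N^j_{l-1}(x)\le\gamma N^j_l(x)$. Let $\kappa(x)$ be the first jump for $\varphi(x)$ at $x$, and let $\kappa(x)=\infty$ if there is none.

We first show that a jump usually exists. Let $\rho_l=N^j_{l-1}(x)/N^j_l(x)$ with $j=\varphi(x)$; both terms of the ratio are positive. By (1) and Jensen's inequality,

$$E[(1-\rho_l)^+]=\sum_jE[(N_l^j-N^j_{l-1})^+]\le\sum_j\Pr\{\varphi(x)=j,\ \varphi(x^l)\ne j\}=\mathrm{Inf}_l(\varphi).$$

So $Y=\sum_l(1-\rho_l)^+$ has mean at most 2. The product of the $\rho_l$ is $N_0^{\varphi(x)}\le\eta$. If $\kappa(x)=\infty$, then every $\rho_l$ exceeds $\gamma$, and

$$\gamma^{-2}\le\sum_l\ln\frac1{\rho_l}\le\sum_l\frac{1-\rho_l}{\rho_l}\le\frac Y\gamma .$$

Markov's inequality gives $\Pr\{\kappa=\infty\}\le2\gamma$.

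Next we show that resampling coordinate $\kappa(x)$ usually changes $\varphi$. Let $J_{jl}$ be the event that $l$ is the first jump for $j$ at $x$. It depends only on $x_1,\dots,x_l$, so by (1)

$$\sum_l\Pr\{\kappa(x)=l,\ \varphi(x^l)=\varphi(x)\}\le\sum_{j,l}E[1_{J_{jl}}N^j_{l-1}]\le\gamma\sum_{j,l}E[1_{J_{jl}}N^j_l]=\gamma\Pr\{\kappa<\infty\}.$$

Hence

$$\sum_l\Pr\{\kappa(x)=l,\ \varphi(x^l)\ne\varphi(x)\}\ge1-3\gamma. \tag{2}$$

Now consider three subevents of $D_l$:

$$\begin{aligned}
A_l&:\quad \varphi(x)=l,\\
B_l&:\quad \kappa(x^l)=l=\varphi(x^l)\ \text{ and }\ \varphi(x^l)\ne\varphi(x),\\
C_l&:\quad \kappa(x)=l\ne\varphi(x)\ \text{ and }\ \varphi(x^l)\ne\varphi(x).
\end{aligned}$$

The event $A_l$ is disjoint from the other two, and $\sum_l\Pr\{A_l\}=1$. Exchanging $x$ and $x^l$ in $B_l$ shows that $\sum_l(\Pr\{B_l\}+\Pr\{C_l\})$ equals the left side of (2).

On $B_l\cap C_l$ we have $\kappa(x)=l$, and $l$ is a jump for $l$ at $x^l$. Given $x$, the variable $N^l_l(x^l)$ has mean $N^l_{l-1}(x)=N^l_{l-1}(x^l)$. By Markov's inequality this jump has conditional probability at most $\gamma$. Therefore $\sum_l\Pr\{B_l\cap C_l\}\le\gamma$, and

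$$\sum_l\Pr\{D_l\}\ge1+(1-3\gamma)-\gamma=2-4\gamma. \qquad\square$$

### 2.2 From partitions to selection rules

**Lemma 3** *Let $0<\sigma<1$ and $\mathrm{Col}(P)\le\sigma^2$. Let $S_l$ be the event $P(x)=P(x^l)$. Then there is a rule $\varphi$ with*

$$\sum_l\Pr\{S_l\cap D_l\}\le r\sigma+\frac{6r^2}{\ln(1/\sigma)} .$$

**Proof :** For a part $A$ let $M^A_m(x)=\Pr\{x\in A\mid x_1,\dots,x_m\}$. Write $M_m(x)$ for this number when $A$ is the part containing $x$. Then $M_r=1$ and $E[M_0]=\mathrm{Col}(P)$, so $\Pr\{M_0>\sigma\}\le\sigma$. Choose one threshold $\tau$, with $\ln\tau$ uniform in $(\ln\sigma,0)$, and set

$$\varphi(x)=\min\{m\ge1: M_m(x)\ge\tau\}.$$

Fix $l\le m$. Let $\bar M^A_m$ be the average of $M^A_m$ over coordinate $l$, and let $R_m(x)=M^A_m(x)/\bar M^A_m(x)$ for $x\in A$. Given $x^l$, the coordinate $x_l$ is uniform. For $t>0$, Markov's inequality therefore gives

$$\Pr\{x^l\in A,\ M^A_m(x)>e^t\bar M^A_m(x)\}\le e^{-t}\Pr\{A\}.$$

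Conditioning on $x_1,\dots,x_m$ gives

$$\Pr\{x\in A,\ M^A_m(x)<e^{-t}\bar M^A_m(x)\}\le e^{-t}E[\bar M_m^A]=e^{-t}\Pr\{A\}.$$

Summing over $A$ and integrating over $t$, we obtain $E[1_{S_l}|\ln R_m(x)|]\le2$.

We have $R_l=M_l/M_{l-1}$. Also, on $S_l$ the ratios $R_m(x)$ and $R_m(x^l)$ have the same denominator. Consequently

$$E\Big[1_{S_l}\Big|\ln\frac{M_l(x)}{M_{l-1}(x)}\Big|\Big]\le2,\qquad E\Big[1_{S_l}\Big|\ln\frac{M_m(x)}{M_m(x^l)}\Big|\Big]\le4. \tag{3}$$

For $m<l$ the second expectation is zero.

Suppose that $D_l$ occurs and $M_0(x)\le\sigma$. Then $\tau$ lies between $M_{l-1}(x)$ and $M_l(x)$, or between $M_m(x)$ and $M_m(x^l)$ for some $m$. The probability that $\tau$ lies between two positive numbers $a$ and $a'$ is at most $|\ln(a/a')|/\ln(1/\sigma)$. By (3), the average over $\tau$ of $\Pr\{S_l\cap D_l\}$ is at most $\sigma+(2+4r)/\ln(1/\sigma)$. Sum over $l$ and fix a value of $\tau$ that is no worse than the average. □

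**Proof of Theorem 1 :** Choose $\eta\le\varepsilon/2$ with $4/\sqrt{\ln(1/(2\eta))}\le\varepsilon/2$. Given $r$, choose $\sigma$ so that the bound of Lemma 3 is at most $\eta$, and let $\theta=\sigma^2$. The rule of Lemma 3 satisfies

$$\Pr\{\varphi=l\}\le\Pr\{D_l\}\le\mathrm{Inf}_l(P)+\eta\le2\eta.$$

By Lemma 2, $\sum_l\mathrm{Inf}_l(P)\ge\sum_l\Pr\{D_l\}-\eta\ge2-\varepsilon$. □

## 3 A reduction from linear equations modulo 2

We identify a system of equations with a multigraph $\Gamma$. Its vertices are the variables, and an edge $e$ is an equation with right hand side $b(e)$. We begin with the expander replacement of Papadimitriou and Yannakakis [19].

**Lemma 4** *There is an absolute constant $d\ge3$ such that, if (B) holds, then it holds for bipartite systems of maximum degree at most $d$.*

**Proof :** We use the standard fact that, for an absolute constant $d_0$ and every $n$, one can construct in polynomial time a multigraph on $n$ vertices, of maximum degree at most $d_0$, in which at least $|S|$ edges leave each set $S$ with $|S|\le n/2$.

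Give each occurrence of a variable its own copy, and connect the copies by equalities along such a graph. Setting all copies to their majority value never increases the number of violated equations, so the minimum of this number is unchanged. Next replace each equation $s(u)+s(v)=b$ by $s(u)+s(w)=b$ and $s(w)+s(v)=0$, where $w$ is a new variable. The minimum is again unchanged, and the system is now bipartite.

The number of equations has grown by a factor between 1 and $2(d_0+1)$. This factor is absorbed in $C$. □

### 3.1 The construction

Fix $\varepsilon\in(0,1/2)$ and take $\eta$ from Theorem 1. Let $r\ge4/\eta$ be a power of 2, and take the corresponding $\theta$. Set

$$C=\frac{72r^4}{\varepsilon^3\theta}.$$

For a given $\delta\in(0,1/C]$, set

$$W=\lceil\varepsilon/\delta\rceil,\qquad L=r2^{r+1}W^2,\qquad \alpha=r\,d^L2^{rL}.$$

Since $\delta\le1/C\le\varepsilon$,

$$\frac{72r}{\varepsilon\theta}\le W\le\frac{2\varepsilon}{\delta}. \tag{4}$$

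Finally, fix any integer $k\ge\alpha$ and a 3-regular bipartite graph $\Gamma_0$ of girth greater than $k$. We regard $\Gamma_0$ as a system with all right hand sides zero. All these objects are independent of the input.

The input is a bipartite system $\Gamma$ of maximum degree at most $d$, without isolated variables. In both $\Gamma$ and $\Gamma_0$ we number the sides 0 and 1, and write $e^\beta$ for the end of $e$ on side $\beta$.

**Vertices and tiles.** Let $\Lambda=\mathbb Z_2^{\log_2r}$. Its $r$ elements are called *slots*. Let $g_1,\dots,g_L$ list every element of $\Lambda$ exactly $L/r$ times. Put $\Gamma_i=\Gamma_0$ if $g_i=0$, and $\Gamma_i=\Gamma$ otherwise.

A *position* is a sequence $p=(p_1,\dots,p_L)$ with $p_i\in E(\Gamma_i)$. Let $X=\{0,1\}^L$. A string $z\in X$ chooses one end of each $p_i$ and so determines a *tile*

$$T(p,z)=\big(p_1^{z(1)},\dots,p_L^{z(L)}\big).$$

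This resembles the way questions are chosen in Feige's multi-prover system [11].

The vertices of $G$ are the pairs $(p,x)$, where $p$ is a position and $x=(x_\lambda)_{\lambda\in\Lambda}\in X^\Lambda$. The vertex $(p,x)$ *holds* the tile $T(p,x_\lambda)$ in slot $\lambda$.

**Steps.** A random *step* $(i,\beta,p,p')$ is generated as follows. Choose $i\in\{1,\dots,L\}$, $\beta\in\{0,1\}$ and $p$ uniformly and independently. Obtain $p'$ from $p$ by replacing $p_i$ with a uniform edge of $\Gamma_i$ incident to $p_i^\beta$. Given $(i,\beta)$, the position $p'$ is also uniform. The *shift* of the step is

$$g=\beta\,\big(b(p_i)+b(p'_i)\big)\,g_i\in\Lambda .$$

Define $g\cdot x$ by $(g\cdot x)_{\lambda+g}=x_\lambda$. Call $x$ *$(i,\beta)$-pinned* if $x_\lambda(i)=\beta$ for every slot $\lambda$.

**Edges.** To add a random edge with weight $w$ means to add every possible outcome, with weight $w$ times its probability. Loops are discarded. There are two kinds of edges.

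* *Resampling edges.* For each slot $\lambda$, add with weight 1 the random edge between $(p,x)$ and $(p,x^\lambda)$, where $(p,x)$ is uniform and $x^\lambda$ resamples the string in slot $\lambda$.

* *Step edges.* Add with weight $W$ the random edge between $(p,x)$ and $(p',g\cdot x)$, where $(i,\beta,p,p')$ is a random step and $x$ is uniform among the $(i,\beta)$-pinned points.

The two ends of a step edge hold the same tiles: the tile in slot $\lambda$ at $(p,x)$ is in slot $\lambda+g$ at $(p',g\cdot x)$.

**Colors.** A given tile is held by at most $d^L2^{rL}$ vertices. Each vertex therefore shares a tile with fewer than $\alpha$ other vertices. Color the vertices greedily with $\alpha$ colors so that vertices sharing a tile receive different colors. Call a set *colorful* if its vertices have distinct colors.

Since $L$ and $\Gamma_0$ are fixed, the construction takes polynomial time.

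### 3.2 Nearly satisfiable systems

**Theorem 5** *If an assignment $s$ violates at most a fraction $\delta$ of $\Gamma$, then $G$ has a partition into colorful parts of cost at most $1+2\varepsilon$.*

**Proof :** Extend $s$ by zero to $\Gamma_0$ and put

$$\lambda(p)=\sum_i s(p_i^0)\,g_i\in\Lambda .$$

Group the vertices $(p,x)$ according to the tile they hold in slot $\lambda(p)$. The parts are colorful. A resampling edge at position $p$ can be cut only if it resamples slot $\lambda(p)$, so these edges contribute at most 1.

Consider a step. If $\beta=0$, then $\lambda(p')=\lambda(p)$ and $g=0$. If $\beta=1$ and the equations $p_i$ and $p_i'$ are both satisfied, then $s(p_i^0)+s((p_i')^0)=b(p_i)+b(p_i')$. In either case $\lambda(p')=\lambda(p)+g$, and the edges of this step are not cut. The remaining steps have probability at most $\frac12\cdot2\delta$. By (4) they contribute at most $W\delta\le2\varepsilon$. □

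## 4 Rounding a cheap partition to an assignment

In this section we prove the converse, which uses only the sizes of the parts.

**Theorem 6** *If $G$ has a partition into parts of at most $k$ vertices with cost less than $2-3\varepsilon$, then some assignment violates less than a fraction $C\delta$ of $\Gamma$.*

Fix such a partition $P$. Let $P_p(x)=P(p,x)$ be the partition it induces on $X^\Lambda$ at position $p$, and write $I_\lambda(p)=\mathrm{Inf}_\lambda(P_p)$. For a step, let $q$ be the probability over pinned $x$ that its edge is cut. Considering the two kinds of edges separately gives

$$E\Big[\sum_\lambda I_\lambda(p)\Big]<2-3\varepsilon,\qquad E[q]\le\frac2W. \tag{5}$$

### 4.1 Comparing neighboring positions

Step edges involve only pinned points. The following standard estimate, of the kind used in parallel repetition [20], shows that pinning a random coordinate hardly affects a bounded statistic. The norm is Euclidean.

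**Lemma 7** *Let $Z_1,\dots,Z_L$ be independent events, each of probability $u\in(0,1)$, and let $F$ be a random vector with $\|F\|\le1$. Then*

$$\frac1L\sum_i\big\|E[F\mid Z_i]-E[F]\big\|\le\frac1{\sqrt{uL}} .$$

**Proof :** The variables $\psi_i=(1_{Z_i}-u)/\sqrt{u(1-u)}$ are orthonormal, and

$$E[F\psi_i]=\sqrt{u/(1-u)}\,\big(E[F\mid Z_i]-E[F]\big).$$

Bessel's inequality gives $\sum_i\|E[F\mid Z_i]-E[F]\|^2\le1/u$. Now apply the Cauchy–Schwarz inequality. □

For $u\ge2^{-(r+1)}$ the bound is at most $1/W$. Let $a(p)$ be the vector, indexed by the parts $A$ of $P$, with entries $a_A(p)=\Pr_x\{(p,x)\in A\}$. Then $\mathrm{Col}(P_p)=\|a(p)\|^2$.

**Lemma 8** *For a random step with shift $g$,*

$$E\|a(p)-a(p')\|\le\frac6W,\qquad E\sum_\lambda|I_\lambda(p)-I_{\lambda+g}(p')|\le\frac{6r}W .$$

**Proof :** Define $a^{i,\beta}(p)$ like $a(p)$, but conditionally on $x$ being $(i,\beta)$-pinned. For fixed $\beta$, these $L$ events are independent and have probability $2^{-r}$. Apply Lemma 7, for fixed $p$ and $\beta$, to the indicator vector of the part containing $(p,x)$. This gives $E\|a^{i,\beta}(p)-a(p)\|\le1/W$. The same holds for $p'$, because $p'$ is independent of $(i,\beta)$.

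The map $x\mapsto g\cdot x$ permutes the pinned points, so $\|a^{i,\beta}(p)-a^{i,\beta}(p')\|\le2q$. The first claim now follows from (5).

Similarly, define $I^{i,\beta}_\lambda(p)$ like $I_\lambda(p)$, but conditionally on both $x$ and $x^\lambda$ being $(i,\beta)$-pinned. For fixed $\beta$ and $\lambda$, these events are independent and have probability $2^{-(r+1)}$. By Lemma 7,

$$E\sum_\lambda|I^{i,\beta}_\lambda(p)-I_\lambda(p)|\le\frac rW,$$

and likewise for $p'$. Under the conditioning, each of $x$ and $x^\lambda$ is a uniform pinned point, and $(g\cdot x,g\cdot x^\lambda)$ has the conditional distribution belonging to slot $\lambda+g$. Hence $|I^{i,\beta}_\lambda(p)-I^{i,\beta}_{\lambda+g}(p')|\le2q$. Summing over $\lambda$ and using (5) proves the second claim. □

The next lemma explains the presence of $\Gamma_0$.

**Lemma 9** $\Pr_p\{\mathrm{Col}(P_p)>\theta\}\le\varepsilon/2$.

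**Proof :** In $\Gamma_0$ choose a uniform edge $e$, a uniform end of $e$, and a uniform edge $e'$ at that end. Let $F$ be a set of at most $k$ edges. It is a forest, so it touches at least $|F|$ vertices. If $j_v$ is the degree in $F$ of a touched vertex $v$, then

$$\Pr\{e\in F,\ e'\notin F\}=\frac{\sum_vj_v(3-j_v)}{6|E(\Gamma_0)|}\ge\frac{\sum_v(3-j_v)}{6|E(\Gamma_0)|}\ge\frac{|F|}{6|E(\Gamma_0)|}.$$

The same bound holds with $e$ and $e'$ exchanged. Integrating over level sets, we obtain

$$E|h(e)-h(e')|\ge\tfrac13E[h(e)]$$

for every $h\ge0$ supported on at most $k$ edges.

Fix a part $A$, an index $i$ with $g_i=0$, and all coordinates of $p$ except $p_i$. Since $|A|\le k$, the last inequality applies to $h(p_i)=a_A(p)^2$. Sum over $A$ and average. The event $g_i=0$ has probability $1/r$, so

$$E[\mathrm{Col}(P_p)]\le3r\,E\sum_A|a_A(p)^2-a_A(p')^2|\le6r\,E\|a(p)-a(p')\|\le\frac{36r}W .$$

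Here we used the Cauchy–Schwarz inequality with $\|a(p)+a(p')\|\le2$, and then Lemma 8. By (4) the right side is at most $\varepsilon\theta/2$, and Markov's inequality completes the proof. □

### 4.2 The randomized assignment

**Proof of Theorem 6 :** By (5) and Markov's inequality, $\sum_\lambda I_\lambda(p)<2-\varepsilon$ for at least a fraction $\varepsilon$ of the positions. By Lemma 9, at least a fraction $\varepsilon/2$ of the positions satisfy both this inequality and $\mathrm{Col}(P_p)\le\theta$. At each such position, Theorem 1 provides a slot $\lambda$ with $I_\lambda(p)>\eta$.

For a character $\chi:\Lambda\to\{-1,1\}$, put $f_\chi(p)=\sum_\lambda\chi(\lambda)I_\lambda(p)$. Fourier inversion gives $rI_\lambda(p)=\sum_\chi\chi(\lambda)f_\chi(p)$. At the positions just found the trivial character contributes less than 2, so

$$\sum_{\chi\ne1}|f_\chi(p)|\ge r\eta-2\ge2 .$$

There is therefore a nontrivial $\chi$ for which $f=f_\chi$ satisfies

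$$\mu:=E|f(p)|\ge\varepsilon/r,\qquad |f|\le r .$$

By Lemma 8,

$$E|f(p)-\chi(g)f(p')|\le6r/W. \tag{6}$$

Let $J=\{i:\chi(g_i)=-1\}$. Then $|J|=L/2$, and $\Gamma_i=\Gamma$ for all $i\in J$. Let $\omega$ consist of a uniform $i\in J$ and uniform values of all coordinates of $p$ other than $p_i$. For $e\in E(\Gamma)$, let $f_\omega(e)$ be the value of $f$ when $p_i=e$. For a variable $v$ on side $\beta$, let $F_\omega(v)$ be the average of $(-1)^{\beta b(e)}f_\omega(e)$ over the edges $e$ at $v$. Define

$$\Delta_\beta(e)=E_\omega\big|(-1)^{\beta b(e)}f_\omega(e)-F_\omega(e^\beta)\big|,\qquad w(e)=E_\omega|f_\omega(e)| .$$

For $i\in J$ we have $\chi(g)=(-1)^{\beta(b(p_i)+b(p_i'))}$. Conditioning (6) on $i\in J$ at most doubles its left side. Jensen's inequality then gives, for a uniform edge $e$,

$$E[\Delta_0(e)+\Delta_1(e)]\le24r/W. \tag{7}$$

We next show that $w(e)$ is rarely small. It is the average over $i\in J$ of $w_i(e)=E[\,|f(p)|\mid p_i=e]$, and each $w_i$ has mean $\mu$. The functions $w_i(p_i)-\mu$ are projections of $|f|-\mu$ onto mutually orthogonal subspaces. Hence $\sum_{i\in J}\mathrm{Var}(w_i)\le r^2$, and by convexity $\mathrm{Var}(w)\le2r^2/L$. Chebyshev's inequality yields

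$$\Pr\{w(e)<\mu/2\}\le\frac{8r^2}{L\mu^2}. \tag{8}$$

We now round, using a signed version of the procedure of Kleinberg and Tardos [16].

1. Generate independent pairs $(\omega_n,U_n)$, $n=1,2,\dots$, where $\omega_n$ is distributed as $\omega$ and $U_n$ is independently uniform in $[0,r]$.

2. For each variable $v$, find the first $n$ with $|F_{\omega_n}(v)|>U_n$, and let $(-1)^{s(v)}$ be the sign of $F_{\omega_n}(v)$. If there is no such $n$, set $s(v)=0$.

For the analysis, give each edge $e$ with $w(e)>0$ a sign $\zeta(e)$ by applying the same rule to $f_{\omega_n}(e)$. Fix $e$ and $\beta$, and write $y=(-1)^{\beta b(e)}f_\omega(e)$ and $y'=F_\omega(e^\beta)$. Consider the first round in which the threshold is below $\max(|y|,|y'|)$. If in this round both absolute values exceed the threshold and the signs agree, then

$$(-1)^{s(e^\beta)}=(-1)^{\beta b(e)}\zeta(e). \tag{9}$$

For given $\omega$, the thresholds below $\max(|y|,|y'|)$ for which this condition fails form a set of length at most $|y-y'|$. So (9) fails with probability at most

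$$\frac{E_\omega|y-y'|}{E_\omega\max(|y|,|y'|)}\le\frac{\Delta_\beta(e)}{w(e)} .$$

If (9) holds for both values of $\beta$, the equation $e$ is satisfied. By (7) and (8), the expected fraction of violated equations is at most

$$\frac{8r^2}{L\mu^2}+\frac{48r}{W\mu}\le\frac{56r^4}{\varepsilon^2W}\le\frac{56r^4}{\varepsilon^3}\,\delta<C\delta .$$

Some outcome of the rounding is at least as good as the expectation. □

## 5 Hardness of the multicut and edge separator problems

**Theorem 10** *Assume (B). For every $\varepsilon\in(0,1/2)$ there is an $\alpha$ such that, for every fixed $k\ge\alpha$, the following two cases are NP-hard to distinguish for an edge-weighted graph whose vertices are colored with $\alpha$ colors:*

* *some partition into colorful parts costs at most $1+2\varepsilon$;*
* *every partition into parts of at most $k$ vertices costs at least $2-3\varepsilon$.*

**Proof :** Define $C$ as in Section 3.1, and take $\delta$ from (B) in the form given by Lemma 4. The resulting $\alpha$ does not depend on $k$. Apply Theorems 5 and 6. □

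**Theorem 11** *Assume (B). For every $\rho<2$ there is an $\alpha$ such that the multicut problem with $\alpha(H)\le\alpha$ is NP-hard to approximate within $\rho$. This holds even if $H$ is a disjoint union of at most $\alpha$ cliques.*

**Proof :** Choose $\varepsilon$ with $(2-3\varepsilon)/(1+2\varepsilon)>\rho$, and apply Theorem 10 with $k=\alpha$. Join two vertices in $H$ when they have the same color. The feasible partitions are exactly those with colorful parts, and a colorful part has at most $\alpha$ vertices. □

The instances of Theorem 11 are instances of the multi-multiway cut problem of Avidor and Langberg [1], with disjoint terminal groups. One group can be separated within the ratio 1.2787, and any fixed number of groups within the ratio 2. Under (B) and $P\ne NP$, no constant smaller than 2 works for every fixed number of groups.

**Theorem 12** *Assume (B). For every $\rho<2$ there are constants $k_0$ and $D$ such that, for every fixed $k\ge k_0$, the $k$-edge separator problem is NP-hard to approximate within $\rho$ on simple unweighted graphs of maximum degree at most $D$.*

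**Proof :** Choose $\varepsilon$ as in the previous proof. In $G$, each outcome of a resampling edge has weight $1/(2^L|V|)$. Each outcome of a step edge has weight $W2^r/(2Lj|V|)$, where $j\le d$ is the degree of $p_i^\beta$.

Multiply all weights by $2^{L+1}L\,d!\,|V|$. They become integers, and the weighted degrees are bounded by a constant $D\ge2$ that depends on neither $\Gamma$ nor $k$. Replace an edge of weight $w$ by $w$ internally disjoint paths of length two, and let $k_0=\alpha(1+D)$.

In the first case of Theorem 10, put each new vertex in the part of one of its neighbors. The scaled cost is unchanged, and the parts have at most $k_0$ vertices. In the second case, restrict any partition with parts of size at most $k$ to the old vertices. This increases neither the cost nor the sizes of the parts. The gap is therefore preserved. □

**Remark:** Theorems 5 and 6 do not use (B), and they also yield an unconditional integrality gap. Let $\Gamma$ be an inconsistent cycle of four equations and let $\delta=1/(4C)$. By Theorem 6, every multicut for the demand graph of Theorem 11 costs at least $2-3\varepsilon$. On the other hand, the vertices holding a given tile are independent in $H$, so tiles can serve as labels in the uniform metric labeling relaxation used in [9]. Giving weight $1/r$ to the tile in each slot costs nothing on the step edges and at most 1 on the resampling edges. The gap of that relaxation thus tends to 2 as the bound on $\alpha(H)$ grows.

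## 6 Concluding remarks

Under (B) and $P\ne NP$, the best polynomial time ratio for multicut with $\alpha(H)\le\alpha$ tends to 2 as $\alpha$ grows, and the same is true for $k$-edge separator as $k$ grows. Under these assumptions the constant 2 in the algorithms of [9] and [13] cannot be lowered, however the exponent of the running time is allowed to depend on the parameter.

Our value of $\alpha$ is very large, and the proof gives no new bound for small cases such as $\alpha(H)=2$. It would be interesting to know whether two disjoint cliques are already harder than one. We have also not determined the correct dependence of $\eta$ on $\varepsilon$ in Theorem 1. The proof requires $\eta$ to be exponentially small, whereas the min-hash example forces only $\eta=O(\varepsilon)$.
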